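# Tilt-Loco: Distributing Any Convex Estimation Problem with Polylogarithmically Many Bits per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a data set are split among workers, one-shot methods such as Dual-Loco communicate about $nd$ numbers per worker, where $n$ is the sample size and $d$ is the rank or effective dimension. We show that with interaction $\tilde O(n+\sqrt n\,d^{3/2})\le\tilde O(n+d^3)$ bits suffice. This holds for **every** convex function of the fitted values. The loss need not be smooth and need not be a sum over samples. Accuracy and conditioning enter only through logarithms. The bound is optimal up to logarithmic factors once $n\ge d^3$. The algorithm follows a path of log-concave measures in the dual space and compresses each step by a random projection. Its analysis rests on Klartag's bound for the Poincaré constant of such measures. We also show that order $nd$ bits are unavoidable for one-shot estimation, and for leave-one-out cross validation with any number of rounds.

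## 1 Introduction

A linear predictor is usually fitted by solving

$$
\min_{\beta\in\mathbb R^p}\ J(\beta):=F(X\beta)+\frac\lambda2\|\beta\|^2 , \tag{1}
$$

where $X\in\mathbb R^{n\times p}$ is the design matrix and the convex function $F:\mathbb R^n\to\mathbb R$ encodes the labels. Ridge regression, logistic regression and support vector machines have *separable* losses, $F(z)=\sum_i f_i(z_i)$. Many other criteria couple the samples. Examples are the Cox partial likelihood, ranking losses, distributionally robust risks, and regression in a general norm.

Suppose that $X=[X_1,\dots,X_K]$ and that worker $k$ holds only $X_k$. Heinze, McWilliams and Meinshausen [1] showed that, for smooth separable losses and $X$ of rank $d$, a single exchange of summed random features gives a good approximation to the minimizer $\beta^*$. Their messages contain at least $d$ numbers per sample. They observed that this becomes prohibitive for large $n$ and suggested projecting the rows as well. They also raised the questions of non-smooth losses, other penalties, further rounds and lower bounds.

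Evaluating $X\beta$ once costs $n$ numbers, and general convex optimization in $d$ dimensions takes about $d$ gradient evaluations. So iterating also appears to cost $nd$. We show that for large $n$ the whole optimization costs about as much as one evaluation.

**Our contribution.**

- We give an algorithm, Tilt-Loco, that solves (1) to high accuracy for an arbitrary convex $F$ with $\tilde O(n+\sqrt n\,d^{3/2})$ bits per worker (Theorem 1). All messages are aggregated by summation. For smooth $F$, the rank can be replaced by the effective dimension.
- The core is a geometric result (Theorem 2). One can find a point of a known convex body in $\mathbb R^N$ that nearly satisfies $D$ unknown linear equations using $\tilde O(N+D^3)$ linear measurements of their $ND$ coefficients. This also covers general convex penalties and eigenvalue optimization.
- In §5 we show that $\Omega(n)$ bits are necessary, and that both one-shot estimation and leave-one-out cross validation need $\Omega(nd)$ bits, already for ridge regression.

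We count communication only. Local computation is unrestricted.

## 2 Related work

### 2.1 Distributed estimation

Loco [2] and Dual-Loco [1] use one round. Iterative methods for distributed features, such as [3], exchange vectors of length $n$ in every round. For a restricted class of such methods, the number of rounds must grow as the square root of the condition number [4]. Chen and Zhang [5] obtain a tight total of order $Kn\log n$ bits for the lasso with a well-conditioned random design.

Li, Lin and Woodruff [6] study $\ell_p$ regression, $p\le2$, when the matrix is a sum of the workers' matrices. Their bounds are polynomial in the inverse accuracy. High-accuracy regression and linear programming with distributed rows are studied in [7, 8]. Reductions from set disjointness to penalized regression appear in [9]. To our knowledge, no bound of the form $\tilde O(n+\mathrm{poly}(d))$ was known for a general convex $F$.

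### 2.2 Random projections for estimation and optimization

**Dual random projections.** Zhang et al. [10] project the features, solve the dual problem, and map its solution back. They also show that iterating reduces the error geometrically. Our outer loop is this iteration, applied to the summed random features of [1].

**Randomized path following.** Cohen, Lee and Song [11] sparsify the steps of an interior point method at random. Lee, Song and Zhang [12] sketch the steps to about $\sqrt n$ dimensions, which is the closest algorithmic idea to ours. Related techniques give nearly linear running times for tall problems [13, 14]. These analyses control the error one coordinate, or one small block, at a time, and so depend on separability.

We use the entropic barrier of Bubeck and Eldan [15]. From bandit linear optimization [16] we take unbiased estimation in the local metric and comparison with one fixed point. Our control of the covariance under noise is modelled on stochastic localization [17]. The link between Poincaré inequalities and Frobenius-norm stability of barriers appears in [18]. The potential used for the preconditioner comes from quasi-Newton theory [19].

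## 3 The Tilt-Loco algorithm

**Model.** All workers know $F$ and $\lambda$ and share random bits. Worker $k$ must output its own block $\hat\beta_k$. A parameter $R\ge2$ bounds all sizes and magnitudes, and $\tilde O$ hides fixed powers of $\log R$. We put $L=\lceil C_0\log R\rceil$ for a sufficiently large absolute constant $C_0$. The letter $C$ denotes absolute constants independent of $C_0$. Thus $C/\sqrt L$ is as small as we wish, and each polynomial in $R$ and $L$ that occurs below is at most $e^{L/10}$.

The only communication primitive is to **sum** a number. Each worker adds an independent public uniform dither to its share, rounds to a grid, and reduces modulo a fixed multiple of the grid size. The residues are added, the result is broadcast, and the dithers are subtracted. With $O(L^3)$ bits, any sum of magnitude at most $e^{L^3}$ is recovered with error at most $e^{-L^3}$, however large the shares are. Because of the dither, the error is independent of the shares. At this precision, rounding is negligible in the $O(L)$-step linear iterations used below.

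> **Algorithm 1: Tilt-Loco**
>
> **Input:** $X_k$ at worker $k$; $F$, $\lambda$; projection dimension $D=\lceil C(d+L)\rceil$.
>
> 1. Worker $k$ draws $\Pi_k$ with $D$ columns and independent $\mathcal N(0,1/D)$ entries, and keeps $A_k=X_k\Pi_k$. Write $A=\sum_kA_k$. Set $\alpha=0$.
> 2. Repeat $L$ times:
>    - Sum $c=(XX^\top-AA^\top)\alpha/\lambda$.
>    - Replace $\alpha$ by an approximate minimizer of (2).
>
> **Output:** $\hat\beta_k=-X_k^\top\alpha/\lambda$.

With $F^*$ the convex conjugate of $F$, the subproblem is

$$
\min_\alpha\ F^*(\alpha)+\langle c,\alpha\rangle+\frac1{2\lambda}\|A^\top\alpha\|^2. \tag{2}
$$

The matrix $A$ of summed random features is never transmitted. Instead, bisection on the value of (2) reduces it to the following task. Given a public convex body $\mathcal C\subset\mathbb R^N$ and a shared matrix $B=\sum_kB_k\in\mathbb R^{N\times D}$, find $a\in\mathcal C$ with $B^\top a\approx0$.

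For $U$ uniform on $\mathcal C$, define

$$
\Lambda(z)=\log\mathbb E\,e^{\langle z,U\rangle},\qquad a(z)=\nabla\Lambda(z),\qquad H(z)=\nabla^2\Lambda(z).
$$

Then $a(z)$ and $H(z)$ are the mean and covariance of the log-concave measure on $\mathcal C$ with density proportional to $e^{\langle z,\cdot\rangle}$. We call this measure the *tilt* by $z$. Every worker can compute these quantities without communication. The algorithm steers $z$ so that $B^\top a(z)$ travels along a segment to zero.

> **Algorithm 2: Intersect**
>
> **Input:** $\mathcal C$; $B_k$ at worker $k$. Put $m=\lceil L^2(\sqrt N+D)\rceil$.
>
> 1. Set $z=0$ and $\theta=1$. Sum $b=B^\top a(0)$.
> 2. Set $a=a(z)$ and $H=H(z)$, and write $M=B^\top HB$. Refresh the preconditioner $W$.
> 3. If $\theta=0$, sum $v=H^{1/2}BM^{-1}B^\top a$ and **return** $a-H^{1/2}v$.
> 4. Set $\theta\leftarrow\max\{0,\ \theta-1/(L\|W^\top b\|)\}$.
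> 5. Compute $x=\hat M^{-1}(\theta b-B^\top a)$, where $\hat M$ is a sketch of $M$.
> 6. Draw a public standard Gaussian $\Omega\in\mathbb R^{N\times m}$. Sum $g=\Omega^\top H^{1/2}Bx$.
> 7. Set $z\leftarrow z+H^{-1/2}\Omega g/m$ and go to Step 2.

**Step 2. Refreshing the preconditioner.** Draw a public matrix $S$ with $L^2D$ rows and independent $\mathcal N(0,1/(L^2D))$ entries. Put

$$
\hat M=B^\top H^{1/2}S^\top SH^{1/2}B,\qquad \hat G=W^\top\hat MW .
$$

Multiplying a public vector by $\hat G$ takes two rounds and $O(L^2D)$ summed numbers. In the first iteration only, we sum the whole matrix $SH^{1/2}B$ and initialize $W=\hat M^{-1/2}$. A refresh repeats the following until neither test succeeds.

- Run $O(L)$ steps of the power method on $\hat G$. If it returns a unit vector $y$ with $y^\top\hat Gy\ge3$, put $\kappa=1/2$.
- Otherwise run it on $4I-\hat G$. If it returns $y$ with $y^\top\hat Gy\le1/3$, put $\kappa=2$.
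- If either test succeeded, update $W\leftarrow W\big(I+(\sqrt\kappa-1)yy^\top\big)$.

**Steps 3 and 5. Linear systems.** In Step 5 we sum $W^\top(\theta b-B^\top a)$, solve the system in $\hat G$ by $O(L)$ Richardson iterations, and multiply by $W$. Step 3 does the same with $W^\top MW$, at a cost of $O(N)$ numbers per product. It is executed once.

**Steps 6 and 7. The compressed step.** The Newton step $z\leftarrow z+Bx$ would cost $N$ numbers. We use an unbiased estimate built from $m$ numbers. Its error is typically much longer than the step, and we never remove this error from $z$. The analysis shows that it has little effect on $B^\top a(z)$, whatever the shape of $\mathcal C$.

## 4 Tilt-Loco approximation error and communication

**Theorem 1.** *Let $F$ be convex and $R$-Lipschitz. Suppose its gradient is $\gamma$-Lipschitz for some $\gamma\in[1/R,\infty]$, where $\gamma=\infty$ imposes no condition. Let $n,p,K,\lambda,1/\lambda,1/\varepsilon$ and all $|X_{ij}|$ be at most $R$. Let $d\in[1,n]$ be a known upper bound on*

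$$
\sum_j\frac{s_j^2}{s_j^2+\lambda/\gamma}\ \le\ \operatorname{rank}X,
$$

*where $s_j$ are the nonzero singular values of $X$. With probability at least $1-1/R$, Algorithm 1 returns $\hat\beta$ with $\|\hat\beta-\beta^*\|\le\varepsilon$. It takes $\tilde O(\sqrt{nd})$ rounds, and each worker sends and receives*

$$
\tilde O\big(n+\sqrt n\,d^{3/2}\big)\ \text{bits}.
$$

The main work is in the next theorem, which is proved in Appendix A.

**Theorem 2 (Intersection with an unknown subspace).** *Let $N,K\le R$, and let $B\in\mathbb R^{N\times D}$ have $D$ singular values, all in $[1,R]$. Suppose $\mathcal C$ lies in the ball of radius $R$ about the origin and contains a ball of radius $1/R$ centred in $\ker B^\top$. With probability at least $1/2$, Algorithm 2 returns $a\in\mathcal C$ with $\|B^\top a\|\le1/R$ after summing $\tilde O(N+\sqrt N D^{3/2})$ numbers in $\tilde O(\sqrt{ND})$ rounds.*

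*Proof of Theorem 1.* We first show that (2) can be solved within the budget to any inverse polynomial accuracy $\eta$. Here $\|A\|$ and $\|c\|$ are polynomially bounded, by (3) below.

Normalize $F(0)=0$. Then $F^*$ has minimum zero and its domain lies in the ball of radius $R$. So the optimal value $y^*$ of (2) is polynomially bounded. For a trial value $y$, let

$$
\mathcal C_y^0=\Big\{(\alpha,u):F^*(\alpha)+\langle c,\alpha\rangle+\frac{\|u\|^2}{2\lambda}\le y\Big\},\qquad B=\begin{bmatrix}A\\-I\end{bmatrix}.
$$

Reject $y$ if this set is empty. Otherwise let $\mathcal C_y$ be its closed $\rho$-neighbourhood, for a sufficiently small inverse polynomial $\rho$.

If $y\ge y^*$, then Theorem 2 applies to $\mathcal C_y$, with $N=n+D$ and with $R$ replaced by a fixed power of $R$. We run Algorithm 2 independently $L$ times, abort any run that exceeds its budget, and check each output. We accept $y$ if some output lies in $\mathcal C_y$ and has measured residual at most $\rho$. Such a point is within $\rho$ of some $(\alpha,u)\in\mathcal C_y^0$. Hence $\|A^\top\alpha-u\|\le\rho R^{O(1)}$, and $\alpha$ has value at most $y+\eta/2$ in (2). A value $y\ge y^*$ is rejected with probability at most $2^{-L}$. So $O(L)$ bisection steps find an $\eta$-minimizer.

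For the outer loop, put $\nu=\lambda/\gamma$ and $\|u\|_*^2=u^\top(XX^\top+\nu I)u$. Whiten the columns of $\sqrt D A$ by $XX^\top+\nu I$ on its range. They become independent Gaussian vectors whose covariance has norm at most $1$ and trace at most $d$. By [20], their sample covariance has error at most $C\sqrt{(d+L)/D}\le1/4$ with probability at least $1-e^{-L}$. Therefore

$$
|u^\top(XX^\top-AA^\top)u'|\le\tfrac14\|u\|_*\|u'\|_*\quad\text{for all }u,u'. \tag{3}
$$

Let $\alpha^*$ minimize $F^*(\alpha)+\|X^\top\alpha\|^2/(2\lambda)$, so that $\beta^*=-X^\top\alpha^*/\lambda$. Let $\alpha^+$ be an exact minimizer of (2), and put $e=\alpha-\alpha^*$ and $e^+=\alpha^+-\alpha^*$. The two optimality conditions and the $1/\gamma$-strong convexity of $F^*$ give

$$
(e^+)^\top(AA^\top+\nu I)e^+\le-(e^+)^\top(XX^\top-AA^\top)e .
$$

By (3), $\|e^+\|_*\le\|e\|_*/3$. Also, every $\eta$-minimizer is within $\sqrt{8\lambda\eta/3}$ of $\alpha^+$ in this seminorm. For small enough $\eta$, we thus have $\|e\|_*\le\lambda\varepsilon$ after $L$ iterations. Finally, $\|\hat\beta-\beta^*\|\le\|e\|_*/\lambda$. ∎

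Since $2\sqrt n\,d^{3/2}\le n+d^3$, the cost is polylogarithmic per sample when $n\ge d^3$. In general, up to logarithms, it improves on $nd$ by the factor $\min\{d,\sqrt{n/d}\}$. Three extensions are immediate.

- **Locally Lipschitz losses.** It suffices that $\|\alpha^*\|\le R$. Replacing $F(z)$ by $\inf_w\{F(w)+R\|z-w\|\}$ only restricts $F^*$ to a ball. This preserves $\beta^*$ and the smoothness constant.
- **Other penalties.** An additional convex Lipschitz penalty, such as a lasso or fused lasso term, can be absorbed into $F$ by appending $I_p$ to the rows of $X$. For $p\le n$ the cost is $\tilde O(n+\sqrt n\,p^{3/2})$.
- **Other partitions.** The first part of the proof applies to any $A=\sum_kA_k$ with $d\le n$ columns. Taking $c=0$ and $x=-A^\top\alpha/\lambda$ minimizes $F(Ax)+\lambda\|x\|^2/2$. A small $\lambda$ handles unregularized problems with a polynomially bounded minimizer. For example, the largest eigenvalue of $Z_0+\sum_{j\le d}x_jZ_j$, with $s\times s$ symmetric matrices, $Z_0$ public and the other $Z_j$ additively shared, can be minimized with $\tilde O(s^2+sd^{3/2})$ bits per worker.

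## 5 Lower bounds and cross validation

In a *one-shot* protocol, all workers broadcast one message simultaneously, and then each computes its own coefficients.

**Proposition 3.** *For $n\ge r\ge2$, there are ridge regression problems with two workers, $\lambda=1$, $O(n)$ samples, bounded entries and rank at most $r$ with the following property. To reach a suitable accuracy $n^{-O(1)}$ with probability $2/3$:*

*(a) any protocol for $\beta^*$ needs $\Omega(n)$ bits;*

*(b) any one-shot protocol for $\beta^*$ needs $\Omega(nr)$ bits;*

*(c) any protocol for the sum of squared leave-one-out residuals needs $\Omega(nr)$ bits.*

*Proof.* We use the linear lower bounds for set disjointness and for the one-way index problem [21]. Throughout, $F(z)=\|z-y\|^2/2$.

(a) For $u,w\in\{0,1\}^n$, give the workers the columns $(1,u)$ and $(0,w)$, and take $y=(1,0,\dots,0)$. Then

$$
\beta_2^*=-\frac{\langle u,w\rangle}{\det(I+X^\top X)} .
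$$

The denominator is at most $(n+2)^2$, so the second worker can decide disjointness.

(b) Put $q=r-1$ and $\eta=c/(nq)$ for a small constant $c$. Index the samples by $0,\dots,q+n$. The first worker holds the matrix with row blocks $0$, $I_q$ and $\eta Z$, where $Z\in\{0,1\}^{n\times q}$. The second holds the column $u=e_0+e_j+e_{q+i}$, and $y=e_0$. The Sherman–Morrison formula and a first-order expansion give

$$
1/\beta_2^*=1+u^\top(I+X_1X_1^\top)^{-1}u=\tfrac72-\eta Z_{ij}+O(\eta^2nq).
$$

So the first worker's message reveals any requested entry of $Z$.

(c) Put $q=\lfloor r/2\rfloor$ and $\eta=c/(nq)$. The workers hold $u_i\in\{\pm1\}^q$ and $w_i\in\{\pm1\}^q$ respectively, for $i\le n$. Include each row $\eta(u_i,w_i)$ twice, with labels $1$ and $-1$. Include the rows $(e_j,e_j)$, $j\le q$, with label zero. Then $\beta^*=0$, and the row $\eta(u_i,w_i)$ has leverage

$$
h_i=\eta^2\big(2q-\tfrac13\|u_i+w_i\|^2\big)+O(\eta^4nq^2).
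$$

The score is

$$
2\sum_i(1-h_i)^{-2}=2n+4\eta^2\Big(2nq-\tfrac13\sum_i\|u_i+w_i\|^2\Big)+O(c^2\eta^2).
$$

It determines the Hamming distance between two strings of $nq$ bits. Together with their weights, this decides disjointness. ∎

Parts (b) and (c) are tight up to logarithms, because each worker can broadcast a rank-$r$ factor of $X_kX_k^\top$. Messages of size $nr$, as in Dual-Loco, are therefore of the right order for accurate one-shot estimation and for leave-one-out cross validation. For a single interactive fit with $n\ge r^3$, the right order is $n$, up to logarithms.

## 6 Conclusions and further work

For $n\ge d^3$, fitting an arbitrary convex criterion on distributed features takes no more communication, up to logarithms, than ridge regression on two features. Neither smoothness nor separability is needed.

Several questions remain. We have not shown that the term $\sqrt n\,d^{3/2}$ or the number of rounds is optimal. The power of the logarithm is large and has not been optimized. We have also assumed exact evaluation of $a(z)$ and $H(z)$. An implementation would have to approximate them by sampling or use explicit barriers.

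## References

[1] C. Heinze, B. McWilliams, N. Meinshausen. Dual-Loco: Distributing statistical estimation using random projections. AISTATS, 2016.

[2] C. Heinze, B. McWilliams, N. Meinshausen, G. Krummenacher. LOCO: Distributing ridge regression with random projections. arXiv:1406.3469.

[3] B. Ancelin, S. Bahmani, J. Romberg. Decentralized feature-distributed optimization for generalized linear models. arXiv:2110.15283.

[4] Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599.

[5] Z. Chen, W. Zhang. Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.

[6] Y. Li, H. Lin, D. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. arXiv:2307.05117.

[7] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

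[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

[9] P. Kacham, D. Woodruff. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653.

[10] L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. COLT, 2013.

[11] M. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[12] Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. COLT, 2019.

[13] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.

[14] Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.

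[15] S. Bubeck, R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. COLT, 2015.

[16] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

[17] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis, 2013.

[18] A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. STOC, 2020.

[19] R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis, 1989.

[20] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

[21] A. Rao, A. Yehudayoff. *Communication Complexity and Applications*. Cambridge University Press, 2020.

[22] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM Journal on Matrix Analysis and Applications, 1992.

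[23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

[24] E. Bacry, S. Gaïffas, J.-F. Muzy. Concentration inequalities for matrix martingales in continuous time. Probability Theory and Related Fields, 2018.

---

# Supplementary Information for Tilt-Loco

## A Supplementary Results

Theorem 2 follows from two lemmas. The first describes one noisy step. A measure is *isotropic* if it has mean zero and identity covariance.

**Lemma 4 (Random tilt).** *Let $\Lambda,a,H$ be defined as in §3, but from an isotropic, compactly supported, log-concave measure on $\mathbb R^N$. Let $P$ and $Q$ be orthogonal projectors, with $P$ of rank $D$. Suppose that*

$$
v\in\operatorname{range}P,\qquad \|v\|\le\frac CL,\qquad \sigma^2\le\frac{C}{L^4(\sqrt N+D)} .
$$

*Put $\zeta_s=sv+\sigma Qw_s$, where $w_s$ is a standard Brownian motion. There is a stopping time $\tau\le1$ with $\mathbb P(\tau<1)\le e^{-L}$ such that, for all $s\le\tau$,*

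$$
\|P(a(\zeta_s)-sv)\|\le CL^{-3/2},\qquad \|P(H(\zeta_s)-I)P\|_F\le CL^{-1/2}. \tag{4}
$$

*Moreover, $\mathbb E\,\Lambda(\zeta_\tau)\le\sqrt N$.*

*Proof.* See Appendix B. ∎

The second lemma bounds the work in Step 2. A subscript $t$ denotes values at Step 2 of iteration $t=0,1,\dots$. We use the following standard facts. Each fails with conditional probability at most $e^{-L}$ per use, and we call a failure an *exceptional event*.

- The sketch satisfies $(1-C/\sqrt L)M\preceq\hat M\preceq(1+C/\sqrt L)M$.
- From a Gaussian start, $O(L)$ power steps on a positive semidefinite matrix attain at least $0.99$ times its top eigenvalue [22].
- For $v$ independent of $\Omega$, we have $\|\Omega^\top v\|^2=(1\pm C/\sqrt L)\,m\|v\|^2$.

**Lemma 5 (Preconditioner).** *Suppose no exceptional event has occurred, and that*

$$
E_j=M_j^{-1/2}M_{j+1}M_j^{-1/2}-I
$$

*satisfies $\|E_j\|_F\le1/2$ for all $j<t$. Then the refreshes up to iteration $t$ make $O(D+t\sqrt D)$ updates in total. After each refresh, $G=W^\top MW$ has spectrum in $[1/4,4]$.*

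*Proof.* When both tests fail, the spectrum of $\hat G$ lies in $[0.29,3.04]$. This gives the last claim.

Consider the potential

$$
\Theta=\operatorname{tr}G-\log\det G-D\ge0 .
$$

Initially $\Theta\le D$. An update changes $\Theta$ by $(\kappa-1)y^\top Gy-\log\kappa$. If $\kappa=1/2$ then $y^\top Gy\ge2$, and if $\kappa=2$ then $y^\top Gy\le1/2$. In both cases $\Theta$ falls by at least $1/6$.

Replacing $M_j$ by $M_{j+1}$ after a refresh changes $\Theta$ by

$$
\operatorname{tr}\big(M_j^{1/2}WW^\top M_j^{1/2}E_j\big)-\log\det(I+E_j)\le6\sqrt D\,\|E_j\|_F\le3\sqrt D .
$$

The bound on the number of updates follows. Since $\|G\|\le2\Theta+2$, all sums during a refresh are polynomially bounded. ∎

*Proof of Theorem 2.* Put $\delta=1/L$ and $T=\lceil\sqrt N L^5\rceil$. Define

$$
|u|_t=\|M_t^{-1/2}u\|,\qquad r_t=B^\top a_t-\theta_tb .
$$

**Staying near the segment.** We show that, until an exceptional event occurs,

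$$
|r_t|_t\le\delta/100\quad\text{and}\quad\|E_j\|_F\le1/2\ \text{ for } j<t. \tag{5}
$$

The body $\mathcal C$ lies between balls of radii $1/R$ and $R$. So the eigenvalues of $H_0$ and $M_0$ are polynomially bounded above and below. As $r_0$ is only a rounding error, (5) holds at $t=0$.

Assume (5) at time $t$, and write $\Delta=\theta_t-\theta_{t+1}$. By Lemma 5, $\|W^\top b\|$ is within a factor two of $|b|_t$. Hence

$$
\Delta|b|_t\le2\delta,\qquad\text{and}\qquad \Delta|b|_t\ge\delta/2\ \text{ if }\theta_{t+1}>0. \tag{6}
$$

The exact Newton direction $x^\circ=-M_t^{-1}(\Delta b+r_t)$ satisfies $\|M_t^{1/2}x^\circ\|\le3\delta$. Step 5 computes it with relative error $C/\sqrt L$ in this norm. In particular, the sums in Steps 5 and 6 are polynomially bounded.

Let $v_0=H_t^{1/2}Bx$, and let $Q$ project onto $v_0^\perp$. Condition on the past, on $\Omega^\top v_0$, and on its rounded value $g$. The rounding error is independent of $\Omega$, so the distribution of $Q\Omega$ is unchanged by this conditioning. Therefore

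$$
\Omega g/m=v+h,\qquad v=\frac{\langle\Omega^\top v_0,g\rangle}{m\|v_0\|^2}\,v_0,\qquad h\sim\mathcal N(0,\sigma^2Q),\qquad \sigma^2=\frac{\|g\|^2}{m^2}\le\frac{C\delta^2}{m},
$$

with $v=0$ if $v_0=0$. We can write $v=H_t^{1/2}Bx'$, where

$$
\|M_t^{1/2}(x'-x^\circ)\|\le C\delta/\sqrt L. \tag{7}
$$

Apply Lemma 4 to the image of the current tilt under $u\mapsto H_t^{-1/2}(u-a_t)$. Take $P$ to be the projector onto the range of $H_t^{1/2}B$, and realize $h$ as $\sigma Qw_1$. Count $\tau<1$ as a further exceptional event.

If $\tau=1$, the second bound in (4) gives $\|E_t\|_F\le C/\sqrt L$. With $\bar a=H_t^{-1/2}(a_{t+1}-a_t)$, we have

$$
r_{t+1}=M_t(x'-x^\circ)+B^\top H_t^{1/2}(\bar a-v).
$$

By (7) and the first bound in (4),

$$
|r_{t+1}|_{t+1}\le2|r_{t+1}|_t\le C\delta/\sqrt L\le\delta/100 .
$$

This proves (5).

**Counting the iterations.** Let $a^\circ\in\ker B^\top$ be the centre of the ball in the hypothesis. Put

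$$
\omega=\frac1{4R^3},\qquad a^*=a^\circ-\omega B(B^\top B)^{-1}b .
$$

Then $B^\top a^*=-\omega b$. Since $\|b\|\le2R^2$, the ball of radius $1/(2R)$ about $a^*$ lies in $\mathcal C$. Restricting the integral that defines $\Lambda$ to this ball and using Jensen's inequality gives

$$
\Phi(z):=\Lambda(z)-\langle z,a^*\rangle\ge-NL\quad\text{for all }z .
$$

Our potential is

$$
\Psi_t=\Phi(z_t)+NL^3\log(\theta_t+\omega).
$$

It can never fall more than $3NL^4$ below its initial value.

For this part of the analysis, stop the process at the first exceptional event. If that event is $\tau<1$, stop at the point $z_t+H_t^{-1/2}\zeta_\tau$. Call an iteration *regular* if $\theta_{t+1}>0$ and no exceptional event has occurred before $h$ is revealed. Freeze the potential from the first iteration that is not regular.

Consider a regular iteration, and put $\ell=(\theta_t+\omega)|b|_t$. By (5), (6) and (7),

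$$
\langle Bx',a^*-a_t\rangle=\langle x',-(\theta_t+\omega)b-r_t\rangle
\ge\ell\Big(\frac\delta2-\frac\delta{100}-\frac{C\delta}{\sqrt L}\Big)-C\delta^2\ge\frac{\delta\ell}3-1 .
$$

Let $\bar\Lambda$ be the log-Laplace transform of the isotropic measure to which we applied Lemma 4. The change in $\Phi$ is exactly

$$
\bar\Lambda(\zeta_\tau)-\big\langle\zeta_\tau,\ H_t^{-1/2}(a^*-a_t)\big\rangle .
$$

Optional stopping gives $\mathbb E\zeta_\tau=(\mathbb E\tau)v$, and $1/2\le\mathbb E\tau\le1$. So the conditional expected change in $\Phi$ is at most $\sqrt N+1-\delta\ell/6$.

By (6), $\log(\theta_t+\omega)$ falls by at least $\Delta/(\theta_t+\omega)\ge\delta/(2\ell)$. Whatever the value of $\ell$, the conditional expected change in $\Psi$ is therefore at most

$$
\sqrt N+1-\frac{\delta\ell}6-\frac{NL^3\delta}{2\ell}\ \le\ \sqrt N+1-\sqrt{NL/3}\ \le\ -\sqrt N .
$$

Hence the expected number of regular iterations is at most $3\sqrt N L^4$. The probability of $T$ regular iterations is at most $3/L$. By Lemma 5 and a union bound, the probability of an exceptional event by iteration $T$ is at most $1/4$. So with probability at least $1/2$, the algorithm reaches $\theta_t=0$ for some $t\le T$ with (5) intact.

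**The output.** At that point $B^\top a_t=r_t$, so the vector $v$ in Step 3 has norm at most $\delta$.

A nonnegative log-concave variable has standard deviation at most its mean. Applying this to the distance from each supporting hyperplane of $\mathcal C$ shows that $a_t-H_t^{1/2}v\in\mathcal C$ whenever $\|v\|\le1$.

The exact $v$ gives zero residual. Computing $v$ to accuracy $e^{-L}$ leaves a residual of at most $\|M_t\|^{1/2}e^{-L}\le1/R$.

**Communication.** The numbers summed are:

- $Tm=\tilde O(N+\sqrt N D)$ in Step 6;
- $\tilde O(D^2+N)$ in the initialization and Step 3;
- $\tilde O(D)$ for each power-method run and each solve in Step 5.

By Lemma 5, there are $O(D+T\sqrt D)$ such runs and solves, and each takes $O(L)$ rounds. Since $D\le N$, the totals are $\tilde O(N+\sqrt N D^{3/2})$ numbers and $\tilde O(\sqrt{ND})$ rounds. ∎

## B Proof of the Random Tilt Lemma

We need two published results.

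**Poincaré inequality (Klartag [23]).** *A log-concave probability measure on $\mathbb R^N$ with covariance $H$ satisfies*

$$
\operatorname{Var}f\le C\log(N+1)\,\|H\|\ \mathbb E\|\nabla f\|^2
$$

*for all locally Lipschitz $f$.*

**Matrix martingale inequality (see [24]).** *Let $Z_s$ be a Brownian stochastic integral with values in the symmetric $k\times k$ matrices and $Z_0=0$. If its matrix quadratic variation is at most $VI$, then*

$$
\mathbb P\Big(\sup_s\|Z_s\|\ge x\Big)\le2k\exp\big(-x^2/(CV)\big).
$$

By symmetric dilation, the same bound holds for vector-valued integrals whose total quadratic variation is at most $V$. In our dimensions, each such martingale stays below $C\sqrt{LV}$ with probability at least $1-e^{-L}/3$.

*Proof of Lemma 4.*

**Moment bounds.** Fix a tilt with $\|H-I\|\le1/2$, and let $Y$ be the centred random vector under it. Its Poincaré constant is at most $L$. For symmetric $E$,

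$$
\operatorname{Var}(Y^\top EY)\le4L\,\mathbb E\|EY\|^2\le6L\|E\|_F^2 .
$$

By Cauchy–Schwarz and duality, every square-integrable $f$ satisfies

$$
\|\operatorname{Cov}(YY^\top,f)\|_F\le\sqrt{6L\operatorname{Var}f}. \tag{8}
$$

Let $\mathcal T[u]=\mathbb E\,\langle Y,u\rangle YY^\top$. Then (8) gives $\|\mathcal T[u]\|_F\le3\sqrt L\|u\|$. The tensor $\mathcal T$ is symmetric, so $\sum_i\|\mathcal T[Qe_i]u\|^2=\|\mathcal T[u]Q\|_F^2$. It follows that

$$
\sum_i\mathcal T[Qe_i]^2\preceq9L\,I,\qquad \sum_i\|P\,\mathcal T[Qe_i]P\|_F^2\le9LD. \tag{9}
$$

Taking $E=Q$ gives $\operatorname{Var}\|QY\|^2\le6LN$. Hence

$$
\big\|\mathbb E\,Y\|QY\|^2\big\|\le3\sqrt{LN},\qquad \big\|\operatorname{Cov}(YY^\top,\|QY\|^2)-2HQH\big\|_F\le7L\sqrt N. \tag{10}
$$

**Evolution of the mean and covariance.** The derivatives of $\Lambda$ are the cumulants of the tilt. So along $\zeta_s$, Itô's formula gives

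$$
\begin{aligned}
da&=\Big(Hv+\frac{\sigma^2}2\,\mathbb E\,Y\|QY\|^2\Big)ds+\sigma HQ\,dw_s,\\
dH&=\Big(\mathcal T[v]+\frac{\sigma^2}2\big(\operatorname{Cov}(YY^\top,\|QY\|^2)-2HQH\big)\Big)ds+\sigma\,\mathcal T[Q\,dw_s].
\end{aligned}
$$

Stop at time one, or earlier if $\|H-I\|$ reaches $1/2$. By (9) and the hypothesis on $\sigma^2$, the martingale parts have the following bounds on their quadratic variation.

| Process | Norm | Bound $V$ | Threshold $C\sqrt{LV}$ |
|---|---|---|---|
| $H$ | operator | $9\sigma^2L\le CL^{-3}$ | $CL^{-1}$ |
| $PHP$ | Frobenius | $9\sigma^2LD\le CL^{-3}$ | $CL^{-1}$ |
| $Pa$ | Euclidean | $3\sigma^2D\le CL^{-4}$ | $CL^{-3/2}$ |

Let $\tau$ be the earlier of this stopping time and the first time one of the three martingales reaches its threshold. With probability at least $1-e^{-L}$, none of them does.

By (10), the drift of $H$ has Frobenius norm at most

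$$
3\sqrt L\|v\|+4\sigma^2L\sqrt N\le C/\sqrt L .
$$

So $\|H-I\|$ and $\|P(H-I)P\|_F$ are at most $C/\sqrt L$ up to time $\tau$. In particular $\|H-I\|$ does not reach $1/2$, and $\mathbb P(\tau<1)\le e^{-L}$.

The drift of $a-sv$ has norm at most

$$
\|H-I\|\,\|v\|+2\sigma^2\sqrt{LN}\le CL^{-3/2}.
$$

With the last row of the table, this proves (4).

Finally, $v=Pv$, so (4) gives $|\langle a,v\rangle|\le C/L^2$ up to time $\tau$. Applying Itô's formula to $\Lambda$,

$$
\mathbb E\,\Lambda(\zeta_\tau)=\mathbb E\int_0^\tau\Big(\langle a,v\rangle+\frac{\sigma^2}2\operatorname{tr}(HQ)\Big)ds\le\frac C{L^2}+\sigma^2N\le\sqrt N .\qquad∎
$$
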